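# Inconsistency beyond triads in ordinal pairwise comparisons with ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** When alternatives are compared two at a time, the answers need not fit any ranking. If there are many alternatives, however, some small groups of them are always ranked consistently. Kułakowski proved that, when ties are allowed, the least possible share of consistent triads tends to $3/16$. The minimum is reached by two tournaments with all the comparisons between them tied. For groups of $k$ alternatives, the corresponding construction uses $k-1$ tournaments.

This article shows that the construction is asymptotically optimal for $k=4$ and for no $k\ge5$. The least share of consistent four-element groups tends to $1/72$. For a sufficiently large number $n$ of alternatives there are at least $n(n-3)(n-9)(n-21)/1728$ such groups, and this bound is attained exactly when $n/3+1$ is the order of a skew Hadamard matrix. For every $k\ge5$, a construction based on the pentagon is asymptotically more inconsistent than any union of mutually tied tournaments.

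## 1. Introduction

In the ordinal pairwise comparisons (PC) method, an expert looks at every pair of alternatives and either names the better one or declares a tie. The answers are then combined into a ranking. How far that ranking can be trusted depends on how often the answers contradict each other.

Kendall and Babington Smith [1] measured such contradictions, in the absence of ties, by counting inconsistent triads. To turn the count into an index, they found its largest possible value. Comparisons with ties were considered by Jensen and Hicks [2] and by Iida [3], and the largest number of inconsistent triads in that setting was determined by Kułakowski [4]. It is attained by a *double tournament*. The alternatives are divided into two halves, each half is as inconsistent as possible without ties, and all the comparisons between the halves are ties. In the limit, $3/16$ of the triads remain consistent.

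The same question can be asked about a shortlist of $k$ alternatives. How small can the probability be that a random shortlist is ranked without contradiction? Without ties, a theorem of Moon [5] gives the limit $k!/2^{\binom k2}$ (see also Coregliano and Razborov [6]). With ties, the idea of [4] is to use $k-1$ mutually tied tournaments, which is the largest number that avoids $k$ mutually tied alternatives. The share of consistent shortlists then becomes

$$\mu_k=\frac{k!}{2^{\binom k2}(k-1)^{k-1}},\qquad \mu_3=\frac3{16},\quad \mu_4=\frac1{72},\quad \mu_5=\frac{15}{32768}.\tag{1}$$

Graph theory gives reason to doubt that this is optimal. Erdős [7] asked whether disjoint equal cliques minimize the number of $k$-cliques among graphs with bounded independence number. Nikiforov [8] showed, using an expanded pentagon, that this already fails for $k=4$. Several cases were later solved by Das, Huang, Ma, Naves and Sudakov [9] and by Pikhurko and Vaughan [10]. For oriented graphs, Gilboa, Glebov, Hefetz, Linial and Morgenstern [11] proved that the least share of triples which are either transitive or fully tied tends to $1/9$. None of these results covers consistent groups of more than three alternatives with ties, and we know of no earlier sharp bound for them.

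The aim of this article is to establish how far the theorem of [4] extends. We prove the following.

* For $k=4$, the least share of consistent groups tends to $\mu_4=1/72$ (Theorem 2).
* For $k=4$ and all sufficiently large $n$, the minimum is attained by three mutually tied tournaments (Theorem 3). It is at least $n(n-3)(n-9)(n-21)/1728$, with equality exactly when $n/3+1$ is the order of a skew Hadamard matrix (Theorem 4).
* For every $k\ge5$, the limit of the least share is strictly smaller than $\mu_k$ (Theorem 5).

The lower bound rests on an inequality between the four-cycles and the independent four-element sets of a graph. Inequalities of this kind are studied under the name of off-diagonal Ramsey multiplicity [12, 13, 14]. Our proof combines a sum-of-squares calculation, in the spirit of flag algebras [15], with an eigenvalue estimate, and it can be checked by hand. The exact result follows the stability method of Simonovits [16], as do the exact results in [10, 11]. The use of the pentagon is borrowed from [8].

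The model is introduced in Section 2, and comparisons without ties are recalled in Section 3. Section 4 contains the lower bound for $k=4$, and Section 5 the exact result. Larger groups are treated in Section 6. A discussion and a summary follow in Sections 7 and 8. Two calculations are placed in the appendices.

## 2. Model of inconsistency for groups of alternatives

We use the graph model of [4].

**Definition 1.** A *generalized tournament graph* (*gt-graph*) on a set $V$ of $n$ alternatives joins every two distinct vertices $x,y$ by exactly one of the following: a directed edge $x\to y$, a directed edge $y\to x$, or a tie. The edge $x\to y$ means that $y$ beats $x$. A gt-graph without ties is a *tournament*.

Let $A$ be the matrix with $a_{xy}=1$ if $x\to y$, and $a_{xy}=0$ otherwise. Put

$$S=A+A^T,\qquad M=A^T-A.$$

The skew-symmetric matrix $M$ is the ordinal PC matrix. The symmetric matrix $S=[s_{xy}]$ records which comparisons are strict. We write $\Gamma(x)=\{y:s_{xy}=1\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

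**Definition 2.** A set $X\subseteq V$ is *consistent* if its elements can be given real scores $r(x)$ so that, for $x,y\in X$, we have $x\to y$ exactly when $r(x)<r(y)$. A four-element set is called a *tetrad*. The number of consistent $k$-element sets in $G$ is denoted by $|G|_k$.

For $k=3$ these are the triads $CT_0$, $CT_{2a}$, $CT_{2b}$ and $CT_3$ of [4]. A larger set is consistent exactly when all its triads are. In particular, ties within a consistent set are transitive.

Let $\mathcal N_k(n)$ be the minimum of $|G|_k$ over gt-graphs with $n$ vertices, and let $\mathcal N_k^t(n)$ be the minimum over tournaments. Averaging over the deletion of one vertex shows that $\mathcal N_k(n)/\binom nk$ does not decrease with $n$. Hence the limit

$$\gamma_k=\lim_{n\to\infty}\mathcal N_k(n)\Big/\binom nk$$

exists. The result of [4] gives $\gamma_3=\mu_3$.

**Definition 3.** A *multiple tournament* is a gt-graph whose vertices are divided into parts so that two vertices are tied exactly when they lie in different parts. It is a *triple tournament* if there are at most three parts.

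Two vertices of one part and a vertex of another form an inconsistent triad. Therefore a consistent set in a multiple tournament either lies within one part or has at most one vertex in each part. In particular, every consistent tetrad of a triple tournament lies within one part.

## 3. The most inconsistent preferences without ties

Tournaments are the building blocks of the construction, so we first recall what is known about them. For real $m\ge0$ put

$$\varphi_k(m)=\prod_{j=0}^{k-1}\max\Big\{0,\frac{m+1}{2^j}-1\Big\},\qquad \tau_k=\frac{k!}{2^{\binom k2}}.$$

For $m\ge7$ we have $\varphi_4(m)=m(m-1)(m-3)(m-7)/64$.

A tournament with $m$ vertices is *doubly regular* if every vertex beats $(m-1)/2$ others and every two vertices both beat exactly $(m-3)/4$ others. Reid and Brown [17] proved that such a tournament exists if and only if there is a skew Hadamard matrix of order $m+1$. This is a $\pm1$ matrix $H$ with $HH^T=(m+1)I$ and $H+H^T=2I$. The Paley tournaments provide examples for all prime powers $m\equiv3\pmod4$.

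The next theorem is classical, and its bound is due to Moon [5]. We include the short proof.

**Theorem 1.** *Every tournament $T$ with $m$ vertices satisfies $|T|_k\ge\varphi_k(m)$. For $k=4$ and $m\ge7$, equality holds if and only if $T$ is doubly regular.*

**Proof.** The function $\varphi_k$ is convex, being a product of nonnegative, nondecreasing convex functions. The bound is trivial for $k=1$. Counting consistent sets by their best element and using induction, we get

$$|T|_k\ge\sum_v\varphi_{k-1}(\deg_{in}(v))\ge m\,\varphi_{k-1}\Big(\frac{m-1}2\Big)=\varphi_k(m).$$

For $k=4$, let $b_{xy}$ be the number of vertices beaten by both $x$ and $y$. Then

$$|T|_4=\sum_{\{x,y\}}\binom{b_{xy}}2,\qquad \sum_{\{x,y\}}b_{xy}=\sum_z\binom{\deg_{out}(z)}2\ge\binom m2\frac{m-3}4 .$$

The last inequality is an equality exactly when all the degrees equal $(m-1)/2$. The function $\binom t2$ is strictly convex, and it increases for $t\ge1/2$. Hence $|T|_4=\binom m2\binom{(m-3)/4}{2}=\varphi_4(m)$ exactly when $T$ is doubly regular. $\square$

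In a uniformly random tournament, a given $k$-element set is consistent with probability $\tau_k$. So Theorem 1 is asymptotically sharp. It also determines the best that multiple tournaments can achieve.

**Lemma 1.** *Fix $k\ge3$. Among multiple tournaments with $n$ vertices and any number of parts, the least share of consistent $k$-element sets tends to $\mu_k$. In particular, $\gamma_k\le\mu_k$.*

**Proof.** See Appendix A. $\square$

## 4. Properties of the most inconsistent preferences with ties

The argument of [4] counts two kinds of consistent triads: those with three ties, and those in which one vertex beats the other two. For tetrads we also need only two kinds.

**Definition 4.** A tetrad is *flat* if all its six comparisons are ties. It is *split* if it can be divided into an upper pair and a lower pair so that both upper vertices beat both lower vertices.

A split tetrad is consistent whatever the comparisons within the two pairs are. Its upper pair is unique, since two different upper pairs would give two vertices that beat each other.

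Let $x,y,z,w$ be independent, uniformly random vertices, and let $\mathbb E$ denote expectation. Put

$$u_{xy}=1-s_{xy},\qquad d_x=\mathbb E_y\,s_{xy},\qquad c_{xy}=\mathbb E_z\,s_{xz}s_{yz}.$$

Note that $u_{xx}=1$. We need three densities:

$$K=\mathbb E\,u_{xy}u_{xz}u_{xw}u_{yz}u_{yw}u_{zw},\qquad C=\mathbb E\,c_{xy}^2=\frac{\operatorname{tr}S^4}{n^4},\qquad P=\mathbb E\,u_{xy}c_{xy}.$$

In the undirected graph of strict comparisons, they measure independent tetrads, four-cycles, and induced paths with two edges, respectively. The first lemma separates this graph from the directions of its edges.

**Lemma 2.** *Every gt-graph $G$ with $n$ vertices satisfies*

$$|G|_4\ge\frac{K+2C}{128}\,n^4+\frac{\|M\|^4}{64}-n^3.\tag{2}$$

**Proof.** At most $6n^3$ ordered quadruples contain a repeated vertex. So there are at least $(Kn^4-6n^3)/24$ flat tetrads.

The number $\operatorname{tr}\big((AA^T)^2\big)$ counts the quadruples $(x,x',y,y')$ in which both $y$ and $y'$ beat both $x$ and $x'$. At most $2n^3$ of them have $x=x'$ or $y=y'$. The others count every split tetrad four times.

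To estimate this trace, write

$$4AA^T=(S-M)(S+M)=B_1+B_2,\qquad B_1=S^2-M^2,\quad B_2=SM-MS.$$

Both $B_1$ and $B_2$ are symmetric, and $\operatorname{tr}(B_1B_2)=0$ by the cyclic property of the trace. Moreover,

$$-\operatorname{tr}(S^2M^2)=\operatorname{tr}\big((SM)(SM)^T\big)\ge0,\qquad \operatorname{tr}M^4=\operatorname{tr}\big((MM^T)^2\big)\ge\|M\|^4.$$

Therefore

$$16\operatorname{tr}\big((AA^T)^2\big)=\operatorname{tr}B_1^2+\operatorname{tr}B_2^2\ge\operatorname{tr}S^4+\|M\|^4.$$

Adding the flat and the split tetrads gives

$$|G|_4\ge\Big(\frac K{24}+\frac C{64}\Big)n^4+\frac{\|M\|^4}{64}-\frac34n^3,$$

which implies (2). $\square$

Too few strict comparisons make $K$ large, and too many make $C$ large. The next lemma, which is the central step, finds the exact balance.

**Lemma 3.** *Every gt-graph satisfies*

$$K+2C\ge\frac2{27}.\tag{3}$$

*If $K+2C\to2/27$ along a sequence of gt-graphs, then $\mathbb E(d_x-1/3)^2\to0$ and $P\to0$.*

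**Proof.** See Appendix B. $\square$

**Theorem 2.** *Every gt-graph with $n$ vertices contains at least $n^4/1728-n^3$ consistent tetrads. Consequently, $\gamma_4=\mu_4=1/72$.*

**Proof.** The bound follows from (2) and (3). It gives $\gamma_4\ge24/1728=1/72$, and Lemma 1 gives the reverse inequality. $\square$

The same two lemmas describe the graphs that come close to this bound.

**Lemma 4.** *Consider a sequence of gt-graphs with $n\to\infty$ and $|G|_4\le(1/1728+o(1))n^4$. Then $\|M\|=o(n)$. Moreover, $V$ can be divided into parts $V_1,V_2,V_3$ of size $n/3+o(n)$, with $o(n^2)$ ties within the parts and $o(n^2)$ directed edges between them.*

**Proof.** By (2) and (3), we have $\|M\|=o(n)$ and $K+2C\to2/27$. Hence the second claim of Lemma 3 applies.

For a vertex $x$, consider the number of ties within $\Gamma(x)$ and the number of directed edges between $\Gamma(x)$ and its complement. The average of each number over $x$ is at most $Pn^2=o(n^2)$. By Markov's inequality, all but $o(n)$ vertices $x$ are *typical*, meaning that both numbers are $o(n^2)$ and $|\Gamma(x)|=n/3+o(n)$.

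Choose a typical vertex $x_1$. All but $o(n)$ vertices $y\notin\Gamma(x_1)$ satisfy $|\Gamma(y)\cap\Gamma(x_1)|=o(n)$, so we may choose a typical $x_2$ among them. In the same way, choose a typical $x_3\notin\Gamma(x_1)\cup\Gamma(x_2)$ for which $\Gamma(x_3)$ meets each of these two sets in $o(n)$ vertices. The three sets $\Gamma(x_i)$ become the required partition after $o(n)$ vertices are added or removed. $\square$

## 5. The most inconsistent preferences with respect to tetrads

Lemma 4 still allows some exceptional vertices and some ties within the parts. We now show that neither occurs in a large extremal graph. The following function will measure the cost of a single vertex.

**Lemma 5.** *For $b\in[0,1]^3$ let*

$$\psi(b)=b_1^2+b_2^2+b_3^2+16(1-b_1)(1-b_2)(1-b_3).$$

*Then $\psi(b)\le1$ only if $b$ is $(1,0,0)$, $(0,1,0)$ or $(0,0,1)$.*

**Proof.** Assume that $b_1\ge b_2\ge b_3$ and $\psi(b)\le1$. Then $2b_2^2+b_3^2\le1$. If $b_2\le5/8$, then $16(1-b_2)(1-b_3)\ge9/4$. Otherwise $b_3<1/2$ and $b_2<3/4$. In both cases $16(1-b_2)(1-b_3)>2$.

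If $b_1<1$, this gives $\psi(b)>b_1^2+2(1-b_1)\ge1$, a contradiction. Hence $b_1=1$ and $b_2=b_3=0$. $\square$

**Theorem 3.** *Let $n$ be sufficiently large, and let $G$ be a gt-graph with $n$ vertices and $|G|_4=\mathcal N_4(n)$. Then $V$ can be divided into three parts of size $n/3+o(n)$ so that there are no ties within the parts and every consistent tetrad lies within one part. Consequently,*

$$\mathcal N_4(n)=\min_{n_1+n_2+n_3=n}\big(\mathcal N_4^t(n_1)+\mathcal N_4^t(n_2)+\mathcal N_4^t(n_3)\big).\tag{4}$$

**Proof.** Consider any sequence of extremal graphs with $n\to\infty$. By Theorem 2, Lemma 4 applies and gives parts $V_1,V_2,V_3$. All the error terms below are uniform over the vertices.

*Step 1: no vertex lies in too many consistent tetrads.* Let $\ell(v)$ be the number of consistent tetrads containing $v$. Its average is $4|G|_4/n=(1/432+o(1))n^3$.

Let $v_0$ minimize $\ell$. Replace another vertex $v$ by a copy of $v_0$, tied with $v_0$. The new graph has at most $|G|_4-\ell(v)+\ell(v_0)+n^2$ consistent tetrads. Since $G$ is extremal, every vertex satisfies

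$$\ell(v)\le(1/432+o(1))\,n^3.\tag{5}$$

*Step 2: every vertex fits one part.* Fix $v$ and put $b_i=|\Gamma(v)\cap V_i|/|V_i|$. Choose one vertex tied with $v$ in each part. As there are only $o(n^2)$ directed edges between the parts, this shows that $v$ lies in at least

$$\frac{n^3}{27}(1-b_1)(1-b_2)(1-b_3)-o(n^3)\tag{6}$$

flat tetrads.

Let $g$ be the indicator vector of the vertices beaten by $v$, and let $h$ be that of the vertices which beat $v$. The number of split tetrads containing $v$ is

$$\sum_{y\ne v}\left[\binom{(A^Tg)_y}2+\binom{(Ah)_y}2\right]=\frac{\|A^Tg\|^2+\|Ah\|^2}2-O(n^2).$$

Recall that $A^T=(S+M)/2$, $A=(S-M)/2$ and $\|M\|=o(n)$. So this number is at least

$$\frac{\|Sg\|^2+\|Sh\|^2}8-o(n^3)\ge\frac{\|S(g+h)\|^2}{16}-o(n^3).\tag{7}$$

Let $S_0$ be the matrix with ones in the three blocks $V_i\times V_i$ and zeros elsewhere. It differs from $S$ in $o(n^2)$ entries, so $\|S-S_0\|=o(n)$. Since $g+h$ is the indicator vector of $\Gamma(v)$,

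$$\|S(g+h)\|^2=\sum_i|V_i|\,(b_i|V_i|)^2+o(n^3)=\frac{n^3}{27}(b_1^2+b_2^2+b_3^2)+o(n^3).$$

Adding (6) and (7), we obtain $\ell(v)\ge\psi(b)\,n^3/432-o(n^3)$. By (5), it follows that $\psi(b)\le1+o(1)$. Lemma 5 and compactness now show that $b$ is within $o(1)$ of one of the three coordinate vectors.

Move every vertex to the part indicated by that vector. A vertex which moves has at least $n/3-o(n)$ directed edges to another of the old parts, so only $o(n)$ vertices move. The new parts therefore still satisfy the conclusion of Lemma 4. In addition, *every* vertex now has only $o(n)$ directed edges to the other parts.

*Step 3: there are no ties within the parts.* Let $t$ be the number of ties within the parts. Let $X$ be the number of consistent tetrads that do not lie within one part.

A tie within a part extends to at least $(1/9-o(1))n^2$ flat tetrads by adding one vertex from each of the other two parts. Different ties give different tetrads. Thus

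$$X\ge t\,(1/9-o(1))\,n^2.$$

Form a triple tournament $G'$ by directing these $t$ ties arbitrarily and turning all the comparisons between the parts into ties. This destroys all $X$ tetrads. A newly consistent tetrad lies within one part and contains one of the $t$ changed pairs. Hence

$$|G'|_4\le|G|_4-X+t\max_i\binom{|V_i|}2\le|G|_4-X+t\,(1/18+o(1))\,n^2.$$

For large $n$, the extremality of $G$ forces $t=0$, and then $X=0$.

It follows that $\mathcal N_4(n)$ is at least the right side of (4). Triple tournaments give the reverse inequality. $\square$

The problem with ties is thus reduced to the problem without ties. Put

$$\mathcal Q(n)=\frac{n(n-3)(n-9)(n-21)}{1728},$$

so that $\mathcal Q(n)=3\varphi_4(n/3)$ for $n\ge21$.

**Theorem 4.** *For all sufficiently large $n$ we have $\mathcal N_4(n)\ge\mathcal Q(n)$, with equality if and only if $n$ is divisible by $3$ and a skew Hadamard matrix of order $n/3+1$ exists. In particular, equality holds when $n/3$ is a sufficiently large prime power congruent to $3$ modulo $4$. As $n\to\infty$ through all integers,*

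$$\mathcal N_4(n)=\mathcal Q(n)+o(n^3).$$

**Proof.** Let $n_1,n_2,n_3$ be the sizes of the parts in Theorem 3. For large $n$ they exceed $7$, and $\varphi_4$ is strictly convex on $[7,\infty)$. By Theorem 1,

$$\mathcal N_4(n)\ge\varphi_4(n_1)+\varphi_4(n_2)+\varphi_4(n_3)\ge\mathcal Q(n).$$

Equality requires three doubly regular tournaments with $n/3$ vertices each. Conversely, three such tournaments form a triple tournament with exactly $\mathcal Q(n)$ consistent tetrads. The theorem of Reid and Brown gives the stated condition.

For the last claim, the prime number theorem for arithmetic progressions provides a prime $m\equiv3\pmod4$ with $n\le3m\le n+o(n)$. Observe that

$$q(n):=\mathcal Q(n)\Big/\binom n4=\frac{(n-9)(n-21)}{72(n-1)(n-2)}=\frac1{72}-\frac3{8n}+O(n^{-2}).$$

The least share of consistent tetrads does not decrease with $n$. So $\mathcal N_4(n)/\binom n4\le q(3m)=q(n)+o(1/n)$. $\square$

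## 6. Groups of five or more alternatives

The cases $k=3$ and $k=4$ might suggest that multiple tournaments are always asymptotically the most inconsistent graphs. This fails for every larger $k$. The reason is that two tournaments can be replaced by a better block which still has no three mutually tied vertices.

**Definition 5.** A *pentagonal block* is a gt-graph whose vertices are divided into five classes, indexed modulo $5$, so that two vertices are tied exactly when their indices differ by $\pm2$.

**Theorem 5.** *Let $k\ge5$, and put*

$$j=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad \rho_k=\Big(\frac25\Big)^{k-1}(2^k+2k-3).$$

*Then*

$$\gamma_k\le\mu_k\Big(1-\frac{2j}{k-1}(1-\rho_k)\Big)<\mu_k.\tag{8}$$

*In particular, $\gamma_5\le\frac{624}{625}\mu_5$.*

**Proof.** We build a random gt-graph from $j$ pentagonal blocks and, if $k$ is even, one tournament block. Each vertex independently goes to any given pentagonal block with probability $2/(k-1)$, and to the tournament block, if there is one, with probability $1/(k-1)$. Within a pentagonal block it chooses its class uniformly. Vertices of different blocks are tied. Every strict comparison is directed by an independent fair coin.

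A pentagonal block has no three mutually tied vertices. Hence the whole graph has at most $k-1$ mutually tied vertices, and every $k$-element set contains a directed edge. Together with a vertex from another block, that edge would form an inconsistent triad. So every consistent $k$-element set lies within one block.

Condition on $k$ given vertices lying in a given pentagonal block. There are $5^k$ equally likely assignments of classes, and the set can be consistent in two ways.

*The set contains no tie.* Then it occupies one class or two consecutive classes. There are $5+5(2^k-2)$ such assignments. Each gives a consistent set with probability $\tau_k$.

*The set contains a tie,* say between $x$ in class $i-1$ and $y$ in class $i+1$. Ties in a consistent set are transitive, and no three vertices of the block are mutually tied. So every other vertex must be strictly compared with both $x$ and $y$, which places it in class $i$. There are $5k(k-1)$ such assignments, each with exactly one tie. Each gives a consistent set with probability $(k-1)!/2^{\binom k2-1}=2\tau_k/k$.

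The conditional probability of consistency is therefore

$$\tau_k\,\frac{5\cdot2^k-5+10(k-1)}{5^k}=\frac{\tau_k\rho_k}{2^{k-1}}.$$

The expected share of consistent $k$-element sets in the whole graph is

$$j\Big(\frac2{k-1}\Big)^k\frac{\tau_k\rho_k}{2^{k-1}}+(k-1-2j)\frac{\tau_k}{(k-1)^k}=\mu_k\,\frac{2j\rho_k+k-1-2j}{k-1}.$$

For every $n\ge k$, some outcome has at most this share. This proves the first inequality in (8).

Finally, $\rho_5=16\cdot39/625=624/625$. For $k\ge5$ we have $2^{k+1}+2k-1\le2(2^k+2k-3)$, so $\rho_{k+1}\le\frac45\rho_k$. Thus $\rho_k<1$ for all $k\ge5$. $\square$

Together with [4], Lemma 1 and Theorem 2, this settles the range of the construction.

**Corollary 1.** *For $k\ge3$, multiple tournaments asymptotically minimize the share of consistent $k$-element sets if and only if $k\in\{3,4\}$.*

## 7. Discussion and remarks

Theorem 4 supplies the normalization for a tetrad version of the consistency coefficient,

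$$\zeta_4(G)=1-\frac{\binom n4-|G|_4}{\binom n4-\mathcal N_4(n)}.$$

The largest share of inconsistent tetrads tends to $5/8$ without ties and to $71/72$ with ties. For triads the corresponding values are $1/4$ and $13/16$. The two criteria select different graphs. By Theorem 1 and convexity, every double tournament has a share of at least $3/64-o(1)$ of consistent tetrads, more than three times the minimum.

Tetrads containing both ties and directed edges are essential to Theorem 2, although in a triple tournament none of them is consistent. To see this, take the doubly regular tournament with seven vertices, which has no consistent tetrad. Replace each vertex by $n/7$ mutually tied copies. The resulting graph has no consistent tetrad without ties, and its share of flat tetrads tends to $1/343$. So counting only transitive and fully tied tetrads, as [11] does for triples, cannot give $1/72$.

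The margin in Theorem 5 is narrow for $k=5$, but for large $k$ multiple tournaments are very far from optimal. Choose each of the three possible answers to every comparison independently with probability $1/3$. There are at most $k^k$ rankings with ties of $k$ alternatives, so $\gamma_k\le k^k3^{-\binom k2}$. Hence $\gamma_k/\mu_k\le(2/3)^{(1/2-o(1))k^2}$ as $k\to\infty$.

Two questions remain. We do not determine $\gamma_k$ for any $k\ge5$. We also give no explicit threshold for $n$ in Theorems 3 and 4, whereas the bound of Theorem 2 holds for every $n$.

## 8. Summary

The description of the most inconsistent pairwise comparisons with ties has been carried from triads to tetrads. Asymptotically, at least one tetrad in $72$ is consistent. For sufficiently many alternatives the minimum is attained by three mutually tied tournaments, and it equals $\mathcal Q(n)$ exactly when a suitable skew Hadamard matrix exists. For groups of five or more alternatives, mutually tied tournaments are no longer asymptotically optimal.

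## Literature

[1] M. G. Kendall and B. Babington Smith. On the method of paired comparisons. *Biometrika*, 31:324–345, 1940.

[2] R. E. Jensen and T. E. Hicks. Ordinal data AHP analysis: a proposed coefficient of consistency and a nonparametric test. *Mathematical and Computer Modelling*, 17, 1993.

[3] Y. Iida. Ordinality consistency test about items and notation of a pairwise comparison matrix in AHP. In *Proceedings of the International Symposium on the Analytic Hierarchy Process*, 2009.

[4] K. Kułakowski. Inconsistency in the ordinal pairwise comparisons method with and without ties. arXiv:1702.01126, 2017.

[5] J. W. Moon. On subtournaments of a tournament. *Canadian Mathematical Bulletin*, 9:297–301, 1966.

[6] L. N. Coregliano and A. A. Razborov. On the density of transitive tournaments. *Journal of Graph Theory*, 85:12–21, 2017.

[7] P. Erdős. On the number of complete subgraphs contained in certain graphs. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 7:459–464, 1962.

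[8] V. Nikiforov. On the minimum number of $k$-cliques in graphs with restricted independence number. *Combinatorics, Probability and Computing*, 10:361–366, 2001.

[9] S. Das, H. Huang, J. Ma, H. Naves and B. Sudakov. A problem of Erdős on the minimum number of $k$-cliques. *Journal of Combinatorial Theory, Series B*, 103:344–373, 2013.

[10] O. Pikhurko and E. R. Vaughan. Minimum number of $k$-cliques in graphs with bounded independence number. arXiv:1203.4393, 2012.

[11] S. Gilboa, R. Glebov, D. Hefetz, N. Linial and A. Morgenstern. On the local structure of oriented graphs – a case study in flag algebras. arXiv:1908.06480, 2019.

[12] O. Parczyk, S. Pokutta, C. Spiegel and T. Szabó. New Ramsey multiplicity bounds and search heuristics. arXiv:2206.04036, 2022.

[13] E. Moss and J. A. Noel. Off-diagonal Ramsey multiplicity. arXiv:2306.17388, 2023.

[14] J. Hyde, J. Lee and J. A. Noel. Turán colourings in off-diagonal Ramsey multiplicity. arXiv:2309.06959, 2023.

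[15] A. A. Razborov. Flag algebras. *Journal of Symbolic Logic*, 72:1239–1282, 2007.

[16] M. Simonovits. A method for solving extremal problems in graph theory, stability problems. In *Theory of Graphs (Tihany, 1966)*, pages 279–319. Academic Press, 1968.

[17] K. B. Reid and E. Brown. Doubly regular tournaments are equivalent to skew Hadamard matrices. *Journal of Combinatorial Theory, Series A*, 12:332–338, 1972.

## Appendix A. Proof of Lemma 1

**Thesis.** For fixed $k\ge3$, the least share of consistent $k$-element sets in a multiple tournament tends to $\mu_k$.

**Proof. Upper bound.** Assign the vertices independently and uniformly to $k-1$ parts, and put a uniformly random tournament on each part. The expected share of consistent $k$-element sets is $(k-1)^{1-k}\tau_k=\mu_k$.

**Proof. Lower bound.** For $k=3$ this is contained in [4], so let $k\ge4$. Let $x_1\ge x_2\ge\dots$ be the relative sizes of the parts, padded with zeros, and put $y_j=x_1+\dots+x_j$.

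By Theorem 1, the consistent sets lying within one part have share at least $\tau_k\sum_ix_i^k-O(1/n)$. The sets with all their vertices in different parts are also consistent. Drawing the vertices one at a time shows that their share is at least $\prod_{j=1}^{k-1}(1-y_j)$. It is therefore enough to prove

$$\tau_k\sum_ix_i^k+\prod_{j=1}^{k-1}(1-y_j)\ge\mu_k.\tag{A1}$$

We may assume that $\sum_ix_i^k<(k-1)^{1-k}$, since otherwise the first term suffices. By convexity,

$$\sum_ix_i^k\ge j^{1-k}y_j^k\quad\text{for every }j\ge1.\tag{A2}$$

Together with the weighted inequality of arithmetic and geometric means, this gives

$$y_j\le\Big(\frac j{k-1}\Big)^{(k-1)/k}\le\frac{j+1}k.$$

Put $\delta=1-y_{k-1}$. The product in (A1) is then at least $\delta\,(k-2)!/k^{k-2}$. By (A2) with $j=k-1$, the first term of (A1) is at least $\mu_k(1-\delta)^k\ge\mu_k-k\mu_k\delta$.

It remains to check that $k\mu_k\le(k-2)!/k^{k-2}$, which is equivalent to

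$$k^2\Big(\frac k{k-1}\Big)^{k-2}\le2^{\binom k2}.$$

The left side is less than $3k^2$, and $3k^2\le2^{\binom k2}$ for $k\ge4$. $\square$

## Appendix B. Proof of Lemma 3

**Thesis.** $K+2C\ge2/27$. If $K+2C\to2/27$, then $\mathbb E(d_x-1/3)^2\to0$ and $P\to0$.

We use the notation

$$p=\mathbb E\,d_x,\qquad\varepsilon=p-\tfrac13,\qquad f_x=d_x-p,\qquad\sigma^2=\mathbb E f_x^2.$$

Let $-\theta n$ be the least eigenvalue of $S$. Since $S$ has trace zero and entries in $\{0,1\}$, we have $0\le\theta\le1$.

If $p<3/20$, the union bound gives $K\ge1-6p>1/10>2/27$. For both claims we may therefore assume that $p\ge3/20$, that is,

$$1+5\varepsilon\ge\tfrac1{12}.\tag{B1}$$

**Proof. Part 1: a negative eigenvalue forces induced paths.** Let $D$ be the diagonal matrix with entries $|\Gamma(x)|$. Both $D-S$ and $D+S$ are positive semidefinite, since their quadratic forms are the sums of $(v_x\mp v_y)^2$ over the strictly compared pairs.

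Let $v^{(1)},\dots,v^{(n)}$ be an orthonormal basis of eigenvectors of $S$, with eigenvalues $\lambda_i$. Then

$$n^3P=\sum_x|\Gamma(x)|^2-\operatorname{tr}S^3=\operatorname{tr}\big(S(D-S)S\big)=\sum_i\lambda_i^2\,(v^{(i)})^T(D-S)\,v^{(i)}.$$

Every term of the last sum is nonnegative. A unit eigenvector $v$ with eigenvalue $-\theta n$ satisfies

$$v^T(D-S)v=v^T(D+S)v+2\theta n\ge2\theta n.$$

Keeping only the corresponding term, we obtain

$$P\ge2\theta^3.\tag{B2}$$

**Proof. Part 2: a calculation on four vertices.** Put

$$D_2=\mathbb E\,d_x^2,\qquad D_3=\mathbb E\,d_x^3,\qquad L=\mathbb E\,d_xs_{xy}d_y,$$

$$T=\mathbb E\,s_{xy}c_{xy},\qquad Y=\mathbb E\,s_{xy}c_{xy}d_x,\qquad R=\mathbb E\,s_{xy}c_{xy}^2.$$

In order, these are the densities of the two-edge path, the three-edge star, the three-edge path, the triangle, the triangle with a pendant edge, and the four-cycle with one chord. Let $J$ be the expectation of the product of $s$ over all six pairs among $x,y,z,w$.

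Expanding the six factors $u=1-s$ in the definition of $K$ gives

$$K=1-6p+(12D_2+3p^2)-(4T+12L+4D_3)+(3C+12Y)-6R+J.$$

We also have

$$C-2R+J=\mathbb E\,s_{xz}s_{zy}s_{yw}s_{wx}\,u_{xy}u_{zw}\ge0.$$

Using this to eliminate $J$, we get

$$K+2C\ge1-6p+3p^2+12D_2-4D_3-12L-4T+12Y+4C-4R.\tag{B3}$$

Now define

$$F_{xy}=4c_{xy}+2-3d_x-3d_y,\qquad W=\mathbb E\,u_{xy}F_{xy}^2,\qquad Z=\mathbb E\,u_{xy}F_{xy}.$$

Both $W$ and $Z$ can be expanded by means of the following table.

| $g$ | $1$ | $d_x$ | $d_x^2$ | $d_xd_y$ | $c_{xy}$ | $c_{xy}d_x$ | $c_{xy}^2$ |
|---|---|---|---|---|---|---|---|
| $\mathbb E\,u_{xy}\,g$ | $1-p$ | $p-D_2$ | $D_2-D_3$ | $p^2-L$ | $D_2-T=P$ | $L-Y$ | $C-R$ |

For $W$ the result is

$$W=4-28p+18p^2+58D_2-18D_3-66L-16T+48Y+16C-16R.$$

When $W$ is subtracted from four times the right side of (B3), the terms $T$, $Y$, $C$ and $R$ cancel. Hence

$$4(K+2C)\ge W+4p-6p^2-10D_2+2D_3+18L.\tag{B4}$$

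Since $\mathbb E f_x=0$ and $\mathbb E\,d_xf_x=\sigma^2$, we have

$$D_2=p^2+\sigma^2,$$

$$D_3=p^3+2p\sigma^2+\mathbb E\,d_xf_x^2\ge p^3+2p\sigma^2,$$

$$L=p^3+2p\sigma^2+\mathbb E\,f_xs_{xy}f_y\ge p^3+2p\sigma^2-\theta\sigma^2.$$

Substitute these into (B4), and note that $4p-16p^2+20p^3=\frac8{27}+4\varepsilon^2(1+5\varepsilon)$. With $\Delta=4(K+2C-2/27)$, this yields

$$\Delta\ge W+4\varepsilon^2(1+5\varepsilon)+\Big(\frac{10}3+40\varepsilon-18\theta\Big)\sigma^2.\tag{B5}$$

**Proof. Part 3: unequal degrees.** The coefficient of $\sigma^2$ in (B5) may be negative, and we use $W$ to compensate for it. The table gives

$$Z=4P+2(1-p)-6(p-D_2)=4P+6\sigma^2-4\varepsilon+6\varepsilon^2.\tag{B6}$$

Expanding $\mathbb E\,u_{xy}(F_{xy}-5\sigma^2)^2\ge0$, and then using $\mathbb E\,u_{xy}\le1$ and (B2), we find

$$W\ge10\sigma^2Z-25\sigma^4=(40P+35\sigma^2-40\varepsilon+60\varepsilon^2)\,\sigma^2\ge(80\theta^3-40\varepsilon)\,\sigma^2.$$

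So (B5) implies

$$\Delta\ge4\varepsilon^2(1+5\varepsilon)+\Big(\frac{10}3-18\theta+80\theta^3\Big)\sigma^2.$$

For $\theta\ge0$, the function $80\theta^3-18\theta$ is smallest at $\theta=\sqrt{3/40}$, where it equals $-\sqrt{54/5}>-33/10$. Together with (B1), this gives

$$\Delta\ge\frac{\varepsilon^2}3+\frac{\sigma^2}{30}\ge0,\tag{B7}$$

which proves (3).

**Proof. Part 4: near equality.** Suppose that $\Delta\to0$. By (B7), $\varepsilon\to0$ and $\sigma\to0$, so $\mathbb E(d_x-1/3)^2=\varepsilon^2+\sigma^2\to0$. Inequality (B5) then gives $W\to0$. By the Cauchy–Schwarz inequality, $Z^2\le W$, so $Z\to0$. Finally, (B6) gives $P\to0$. $\square$
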